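# Tight Bounds for Robustly Envy-Free School Redistricting Between Two Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shibatani and Yamaguchi showed that two groups of students can always be assigned to schools without envy if each school may deviate from its capacity by one seat. In their definition, a group envies the other only if *all* of its students fit into the other group's seats. We determine how far this requirement can be weakened. If the envious group may leave out $r$ students, and the definition is otherwise unchanged, then the optimal worst-case deviation for nonnegative school values is exactly $\max\{1,2r\}$. In particular, if any number may be left out, a deviation of $n/2-1$ can be necessary for $n$ students and five schools. For common school values in $\{0,1,\dots,V\}$ and $r,V\ge1$, the optimal deviation is $\Theta(\min\{r,V\})$. This order of growth persists when envy must always be justified by an allocation that respects the capacities. All upper bounds are attained in polynomial time.

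## 1 Introduction

### 1.1 Background

Procaccia, Robinson, and Tucker-Foltz [10] formulated school redistricting as a fair division problem. The agents are demographic groups, the goods are seats, and every student must be assigned to a school that she can reach. They found that, for three or more groups, even approximate envy-freeness can require a number of extra seats linear in the number $n$ of students. Shibatani and Yamaguchi [11] showed that two groups behave very differently: exact envy-freeness is achievable if each enrollment may differ from the capacity by one.

In both papers, a group justifies its envy by placing all of its students in seats held by the other group. Thus a larger group never envies a smaller one. Likewise, a single student who can reach none of the other group's seats cancels the claim of her whole group. Shibatani and Yamaguchi point out that this condition is restrictive, and they propose the study of wider settings.

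A standard alternative in constrained fair division is *feasible envy* [6], where an agent compares her bundle with the best *part* of another bundle that she can use. We ask how much of the two-group theorem survives as its definition is moved toward this one.

### 1.2 Our contribution

We let the envious group leave out at most $r$ students, who then contribute nothing to its claim (Definition 1). The case $r=0$ is the notion of [11]. The case $r=\infty$ is feasible envy, subject to the convention of [11] on which alternative allocations are admissible. For two groups and nonnegative values, we prove the following.

- The optimal deviation per school is exactly $\max\{1,2r\}$ (Theorem 1). Hence the guarantee of [11] already fails for $r=1$, and the deviation can be linear in $n$ for $r=\infty$.
- For common values in $\{0,\dots,V\}$ and $r=\infty$, a deviation of $V-1$ can be necessary at a single school, while $10V$ extra seats *in total* always suffice (Theorem 2). The upper bound is independent of the number of schools and the group sizes.
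- The convention of [11] admits every alternative allocation once a capacity is violated, and our exact bound $2r$ uses this. Linear growth does not depend on it. An $\Omega(\min\{r,V\})$ bound holds even if alternatives must always respect the capacities. Moreover, for $r=\infty$ and group-dependent values in $\{0,1\}$, a deviation of $o(n)$ can leave envy of size $\Omega(n)$ (Theorem 3).

The lower bounds come from instances with at most five schools. Most of the work lies in showing that no instance is worse.

### 1.3 Related work

The closest work is [11]. Our upper bound for finite $r$ borrows two ideas from it: starting from the best allocation for the smaller group, and averaging two allocations. Cembrano, Moraga, and Verdugo [5] obtain small capacity violations for an approximate notion of envy-freeness that scales utilities by group sizes. Akrami et al. [1] use extra copies of goods to attain exact maximin shares.

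We take the term feasible envy from Dror, Feldman, and Segal-Halevi [6]. Earlier, Benabbou, Chakraborty, Elkind, and Zick [3] evaluated another group's bundle by an optimal matching into it. Recent results on feasible envy concern divisible goods [2] or envy up to one good [9]. Example 2 of [6] shows that feasible envy between two agents can be unavoidable. There, however, the envious agent cannot obtain the envied goods in any complete allocation. In our Theorem 3, all envy is justified by a complete allocation that respects the capacities.

The proof of Theorem 2 isolates a modulus that divides almost all of the relevant numbers. This idea comes from work on dense subset sum by Galil and Margalit [8] and Bringmann and Wellnitz [4]. The structure theorem for multisets in [4] loses logarithmic factors, so we argue directly. We also use the familiar one-dimensional Steinitz reordering argument (cf. [7]).

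## 2 Model and Results

Following [11], an instance consists of:

- a set $N=N_1\cup N_2$ of $n$ *students*, partitioned into two *groups*;
- a set $M$ of *schools*, where school $k$ has a *value* $v_k\ge0$;
- a set of *accessible* schools for each student;
- an *initial allocation* $B$, which defines the *capacities* $c_k=|B^{-1}(k)|$.

An *allocation* $A\colon N\to M$ sends each student to an accessible school. The *seat vector* of group $i$ is given by $a_i(k)=|A^{-1}(k)\cap N_i|$, and we use the corresponding lower-case letter for other allocations. The *utility* of group $i$ is $u(i,A)=v\cdot a_i$, and $\bar\imath=3-i$ denotes the other group. Values are common to both groups unless we call them *group-dependent*, in which case each group evaluates all seats by its own nonnegative vector.

The *deviation* and the number of *extra seats* of $A$ are

$$\operatorname{dev}(A)=\max_{k}|a_1(k)+a_2(k)-c_k|,\qquad \operatorname{ext}(A)=\sum_k\bigl(a_1(k)+a_2(k)-c_k\bigr)^+ ,$$

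where $x^+=\max\{x,0\}$. Since $\sum_kc_k=n$, we have $\operatorname{dev}(A)\le\operatorname{ext}(A)$. We call $A$ *amount-preserving* if $\operatorname{dev}(A)=0$.

**Definition 1.** Let $r\in\{0,1,\dots,\infty\}$. An *$r$-witness* for group $i$ in $A$ is a pair of an allocation $A'$ and a set $S\subseteq N_i$ such that

1. $A'$ is amount-preserving if $A$ is;
2. $|N_i\setminus S|\le r$;
3. $|S\cap A'^{-1}(k)|\le a_{\bar\imath}(k)$ for all $k\in M$;
4. its *worth* $\sum_{j\in S}v_{A'(j)}$ exceeds $u(i,A)$.

The allocation $A$ is *$r$-robustly envy-free* if neither group has an $r$-witness.

The requirement becomes stronger as $r$ grows. An allocation is 1-relaxed envy-free in the sense of [11] exactly when it is $0$-robustly envy-free and has deviation at most one.

Let $D(r)$ be the least $D$ such that every instance has an $r$-robustly envy-free allocation of deviation at most $D$. Define $D(r,V)$ in the same way for instances with values in $\{0,\dots,V\}$. The theorem of [11] states that $D(0)\le1$.

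**Theorem 1.** *For every integer $r\ge0$, we have $D(r)=\max\{1,2r\}$. The lower bound holds with at most five schools and two groups of $2r+1$ students. The upper bound is attained in polynomial time, even for group-dependent values.*

**Theorem 2.** *Let $V\ge1$. For common values in $\{0,\dots,V\}$, an $\infty$-robustly envy-free allocation with at most $10V$ extra seats can be found in polynomial time. Moreover, for $1\le r\le\infty$,*

$$\max\{1,\min\{r,V-1\}\}\ \le\ D(r,V)\ \le\ \min\{2r,\,10V\}.$$

Call a witness *strict* if its allocation $A'$ is amount-preserving. Our upper bounds remain valid if only strict witnesses count. The next theorem gives lower bounds for that setting.

**Theorem 3.** *For every integer $s\ge1$, there are four-school instances as follows.*

*(a) Each group has $9s$ students, and the values are common and lie in $\{0,\dots,2s\}$. In every allocation $A$ with $\operatorname{dev}(A)<s$, some group has a strict $9s$-witness.*

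*(b) Each group has $3s$ students, and the values are group-dependent and lie in $\{0,1\}$. In every allocation $A$ with $\operatorname{dev}(A)<s$, some group has a strict $2s$-witness whose worth exceeds its utility by at least $(s-\operatorname{dev}(A))/2$.*

## 3 Proofs

Sections 3.1 and 3.2 give the lower bounds, and Sections 3.3 and 3.4 give the upper bounds. Since values are nonnegative, every witness $(A',S)$ for group $i$ satisfies

$$u(i,A)<\sum_{j\in S}v_{A'(j)}\le\min\{v\cdot a_{\bar\imath},\ u(i,A')\}. \tag{1}$$

In particular, under common values, only a group with strictly smaller utility can have a witness. We define the *gap* of $A$ as $\gamma(A)=u(1,A)-u(2,A)$.

### 3.1 Lower bound: When all witnesses count

**Lemma 1.** *Let $\alpha,\beta,V$ be integers with $0\le\alpha,\beta\le r$ and $V>\max\{\alpha,\beta(\alpha+1)\}$. There is an instance with at most five schools, two groups of $\alpha+\beta+1$ students, and values in $\{0,\dots,V\}$ in which every $r$-robustly envy-free allocation has deviation at least $\max\{1,\alpha+\beta\}$.*

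*Proof.* Let $M=\{1,\dots,5\}$ and $v=(1,\alpha+1,0,V,0)$, with the following students.

| Group | Number of students | Accessible schools | Initial school |
|---|---|---|---|
| 1 | $\alpha$ | 1, 3 | 3 |
| 1 | $\beta$ | 2 | 2 |
| 1 | 1 | 4, 5 | 4 |
| 2 | $\alpha$ | 1 | 1 |
| 2 | $\beta$ | 2, 3 | 3 |
| 2 | 1 | 4, 5 | 5 |

Thus $c=(\alpha,\beta,\alpha+\beta,1,1)$. Schools of capacity zero are accessible to nobody and may be deleted. Call the two students with access to schools 4 and 5 *special*.

Let $A$ be $r$-robustly envy-free. Put $x=a_1(3)\le\alpha$, $y=a_2(3)\le\beta$, and $g_i=a_i(4)$. Then

$$u(1,A)=\alpha-x+\beta(\alpha+1)+Vg_1,\qquad u(2,A)=\alpha+(\beta-y)(\alpha+1)+Vg_2 .$$

Suppose that $A$ is amount-preserving. Then $x=\alpha$, $y=\beta$, and $g_i=0$ for exactly one group $i$, whose utility is less than $V$. Obtain $A'$ by exchanging the special students. Let $S$ consist of the special student of group $i$ and $\min\{\alpha,\beta\}$ of its students at school 3. This leaves out $\max\{\alpha,\beta\}\le r$ students and has worth $V$, so it is an $r$-witness, a contradiction.

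Hence $\operatorname{dev}(A)\ge1$, and condition 1 of Definition 1 is vacuous. Group 1 can place $\alpha$ students at school 1, keep $\beta-y$ of its students at school 2 in $S$, and send its special student to the school of the other special student. These students fit into the seats of group 2 and have worth exactly $u(2,A)$. Only $y\le r$ students are left out, so envy-freeness gives $u(1,A)\ge u(2,A)$. Symmetrically, group 2 obtains worth $u(1,A)$ by leaving out $x\le r$ students. Therefore

$$0=\gamma(A)=(\alpha+1)y-x+V(g_1-g_2).$$

Since $|(\alpha+1)y-x|<V$, we get $g_1=g_2$ and $x=(\alpha+1)y$. As $x\le\alpha$, this forces $x=y=0$. School 3 is then empty, so $\operatorname{dev}(A)\ge\alpha+\beta$. ∎

Taking $\alpha=\beta=r$ and $V=r^2+r+1$ gives the lower bound of Theorem 1. For this instance, $2r=n/2-1$. Taking $\alpha=\min\{r,V-1\}$ and $\beta=0$ gives the lower bound of Theorem 2.

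### 3.2 Lower bound: When only strict witnesses count

*Proof of Theorem 3.* Let $M=\{1,2,3,4\}$, and let $C$ be a positive integer. Each group $i$ consists of

- $C$ students with access to schools $i$ and $3$;
- $C$ students with access to schools $\bar\imath$ and $4$;
- $s$ students with access only to school $\bar\imath$.

Let $B^i$ send no student of group $i$ to schools 3 and 4, and $C$ students of group $\bar\imath$ to each of them. Both $B^1$ and $B^2$ have enrollments $(C+s,C+s,C,C)$. We take $B^1$ as the initial allocation, so both are amount-preserving. In $B^i$, group $i$ has $C$ seats at school $i$ and $C+s$ seats at school $\bar\imath$.

For an allocation $A$, put $x_i=a_i(3)$ and $y_i=a_i(4)$. Then $a_i(i)=C-x_i$ and $a_i(\bar\imath)=C+s-y_i$. The enrollments at schools $i$, 3, and 4 give

$$|C-x_i-y_{\bar\imath}|,\quad |x_1+x_2-C|,\quad |y_1+y_2-C|\ \le\ \operatorname{dev}(A). \tag{2}$$

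(a) Let $C=4s$ and $v=(2s,2s-1,0,0)$, and suppose that $\operatorname{dev}(A)\le s-1$.

We first show that the utilities differ. Put $\delta_i=a_{\bar\imath}(i)-a_i(i)=s+x_i-y_{\bar\imath}$, so that $\gamma(A)=(2s-1)\delta_2-2s\delta_1$. If $\gamma(A)=0$, then $(\delta_1,\delta_2)$ is an integer multiple of $(2s-1,2s)$, and $4s-1$ divides $\delta_1+\delta_2$. This is impossible, because (2) gives

$$\delta_1+\delta_2=2s+(x_1+x_2)-(y_1+y_2)\in[2,\,4s-2].$$

Let $i$ be the group with smaller utility. Take $A'=B^i$. At each of schools 1 and 2, put into $S$ as many students of group $i$ as condition 3 allows. They fill all $C-x_{\bar\imath}$ seats of the other group at school $\bar\imath$. If $y_{\bar\imath}\ge s$, they also fill all of its seats at school $i$, so the worth is $u(\bar\imath,A)>u(i,A)$.

If $y_{\bar\imath}\le s-1$, then (2) yields

$$C-x_i\le2s-2,\qquad C-y_i\le2s-2,\qquad x_{\bar\imath}\le3s-3 .$$

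So group $i$ holds at most $5s-4$ seats at schools 1 and 2 under $A$, whereas $|S|=2C-x_{\bar\imath}\ge5s+3$. The worth is at least $(5s+3)(2s-1)>(5s-4)\cdot2s\ge u(i,A)$. In both cases, $(B^i,S)$ is a strict $9s$-witness.

(b) Let $C=s$, and let group $i$ value school $i$ at 1 and all other schools at 0. By (2),

$$u(1,A)+u(2,A)=2s-x_1-x_2\le s+\operatorname{dev}(A).$$

Hence some group $i$ has utility at most $(s+\operatorname{dev}(A))/2$. The other group always holds at least $s$ seats at school $i$. Thus $B^i$, together with the $s$ students of group $i$ that it sends to school $i$, is a strict $2s$-witness of worth $s$. ∎

### 3.3 Upper bound: When few students are left out

In this section, values may be group-dependent. Inequalities, maxima, and absolute values of vectors are taken coordinatewise.

**Lemma 2.** *Let $w\in\mathbb Z_{\ge0}^M$, and suppose that each group on its own can be assigned with a seat vector at most $w$. Let $X$ assign each group $i$ so as to maximize its utility subject to $x_i\le w$. Then $X$ is $\infty$-robustly envy-free.*

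*Proof.* Create $w(k)$ seats at each school $k$. Since $x_{\bar\imath}\le w$, a witness for group $i$ matches a set $S\subseteq N_i$ into these seats. A matching covering $N_i$ exists, so we can extend to one by augmenting paths, which never vacate a seat. The resulting assignment has utility at least the worth of the witness. This contradicts the choice of $X$. ∎

Taking $w=c$ gives deviation at most $\min\{|N_1|,|N_2|\}\le n/2$. Thus the bound $n/2-1$ from Section 3.1 is within one of the worst possible.

To find a better $w$, we extend [11, Lemma 3] to allow a prescribed difference between the groups.

**Lemma 3.** *Let $A,A'$ be allocations with $(a_2-a_1)+(a'_2-a'_1)=2e$ for some $e\in\mathbb Z^M$. One can compute in polynomial time allocations $Y,Y'$ with*

$$y_2-y_1=y'_2-y'_1=e,\qquad y_1+y'_1=a_1+a'_1,\qquad \|y_1-y'_1\|_\infty\le1 .$$

*Proof.* Form a multigraph on $M\times\{1,2\}$ in which each student $j\in N_i$ is an edge between $(A(j),i)$ and $(A'(j),i)$. Counting loops twice, the degree of $(k,i)$ is $d_i(k)=a_i(k)+a'_i(k)$, and $d_2-d_1=2e$. Whenever $d_1(k)$ is odd, add a *link* between $(k,1)$ and $(k,2)$. All degrees are now even, so we can orient the edges with equal in-degree and out-degree at every vertex.

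In $Y$, send each student of group 1 to the school at the head of her edge, and each student of group 2 to the school at the tail. In $Y'$, make the opposite choices. If school $k$ has no link, then $y_i(k)=d_i(k)/2$ for both $i$. If its link leaves $(k,1)$, then $y_i(k)=(d_i(k)+1)/2$ for both $i$. If its link enters $(k,1)$, then $y_i(k)=(d_i(k)-1)/2$ for both $i$. Since $y'_i=d_i-y_i$, the claims follow. ∎

The next lemma completes the proof of Theorem 1.

**Lemma 4.** *For finite $r$, an $r$-robustly envy-free allocation of deviation at most $\max\{1,2r\}$ can be computed in polynomial time.*

*Proof.* Assume that $|N_1|\le|N_2|$. Among the amount-preserving allocations, let $A$ maximize $u(1,A)$, and then let $A'$ minimize $\|(a'_2-a_1)^+\|_1$. Both are minimum-cost flow problems. In the second, the first $a_1(k)$ students of group 2 at school $k$ cost nothing, and each further one costs 1. Put $e=a'_2-a_1$.

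By (1), group 1 has no witness in $A$. An $r$-witness for group 2 would imply $\|e^+\|_1\le r$. So if $\|e^+\|_1>r$, we output $A$. Otherwise, since the entries of $e$ sum to $|N_2|-|N_1|\ge0$, we have

$$\|(-e)^+\|_1\le\|e^+\|_1\le r. \tag{3}$$

Both allocations are amount-preserving, so $a_2-a'_1=e$ as well. Apply Lemma 3, and put $\varepsilon=y_1-y'_1\in\{-1,0,1\}^M$. From $y_1+y'_1=c-e$ we obtain $y_1+y_2=c+\varepsilon$ and $y'_1+y'_2=c-\varepsilon$. Define

$$w=\max\{y_1,y_2\}=\tfrac12(c+\varepsilon+|e|),\qquad w'=\max\{y'_1,y'_2\}=\tfrac12(c-\varepsilon+|e|).$$

By weighted matching, compute the envy-free allocations $X$ and $X'$ that Lemma 2 gives for $w$ and $w'$.

The vectors $h_i=w-x_i$ are nonnegative, and $\|h_i\|_1=\|w-y_i\|_1\le r$ by (3). Hence every entry of

$$x_1+x_2-c=\varepsilon+|e|-h_1-h_2$$

lies in $[-2r-1,\,r+1]$. This settles the case $r=0$.

Let $r\ge1$. Then $\operatorname{dev}(X)\le2r$ unless the entry at some school $p$ equals $-2r-1$. In that event, $\varepsilon(p)=-1$ and $x_1=x_2=w-r\mathbf 1_p$, where $\mathbf 1_p$ is the unit vector. Likewise, $\operatorname{dev}(X')\le2r$ unless there is a school $p'$ with $\varepsilon(p')=1$ and $x'_1=x'_2=w'-r\mathbf 1_{p'}$.

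Suppose that both exceptions occur. Then $p\ne p'$. Applying Lemma 3 to $X,X'$ with difference zero gives an allocation $Z$ with $z_1=z_2$, which is $\infty$-robustly envy-free by (1). Its enrollment vector $2z_1$ differs by at most one in each entry from

$$x_1+x'_1=c+|e|-r\mathbf 1_p-r\mathbf 1_{p'} .$$

Thus $\operatorname{dev}(Z)\le r+1\le2r$. ∎

### 3.4 Upper bound: When the values are bounded integers

We now assume common values in $\{0,\dots,V\}$, and "envy-free" means $\infty$-robustly envy-free. In the spirit of [10], we first spend one extra seat to make the utilities nearly equal.

**Lemma 5.** *One can compute in polynomial time either an amount-preserving envy-free allocation, or an allocation $A$ with $\operatorname{ext}(A)\le1$ and $|\gamma(A)|<V$.*

*Proof.* Let $A^i$ maximize the utility of group $i$ among the amount-preserving allocations. If $u(i,A^i)\le u(\bar\imath,A^i)$ for some $i$, then $A^i$ is envy-free by (1). Otherwise, $\gamma(A^1)>0>\gamma(A^2)$.

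The arcs $(A^1(j),A^2(j))$, $j\in N$, decompose into directed cycles on $M$. Transform $A^1$ into $A^2$ one cycle at a time, moving the students of each cycle in order. Every intermediate allocation has at most one extra seat, and each move changes the gap by at most $V$. The first allocation with nonpositive gap is as required. ∎

Moving one student adds at most one extra seat. So the following lemma, together with Lemmas 1, 4, and 5, proves Theorem 2.

**Lemma 6.** *From any allocation $A$ with $|\gamma(A)|<V$, one can obtain an envy-free allocation in polynomial time by reassigning fewer than $10V$ students.*

The difficulty is that gap zero may be unattainable for divisibility reasons. We show that the residues responsible for this can themselves rule out envy.

For an integer $d\ge1$, let $\rho_k\in\{0,\dots,d-1\}$ be the residue of $v_k$ modulo $d$. Call an allocation *$d$-maximal* if every student attends an accessible school of largest residue. The total residue $R_i$ of group $i$ is the same in all $d$-maximal allocations, and their gaps are all congruent to $R_1-R_2$ modulo $d$.

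**Lemma 7.** *A $d$-maximal allocation $X$ is envy-free if $\gamma(X)$ lies between $0$ and $R_1-R_2$, inclusive.*

*Proof.* By symmetry, assume that $0\le\gamma(X)\le R_1-R_2$. Group 1 has no witness by (1). Suppose that group 2 has one, and let $z\le x_1$ be the vector of seats used by $S$. Then $\rho\cdot z\le R_2$. Since $v-\rho\ge0$, the worth is

$$v\cdot z\le R_2+(v-\rho)\cdot x_1=R_2+u(1,X)-R_1\le u(2,X),$$

a contradiction. ∎

A *step* of student $j$ in $A$ is the change in the gap caused by moving $j$ from $A(j)$ to an accessible school. Every step has absolute value at most $V$.

**Lemma 8.** *Let $G$ be $\mathbb Z$ or $\mathbb Z/q\mathbb Z$, and read gaps and steps in $G$. Let $A$ be an allocation, let $J\subseteq N$, and let $\Omega\subseteq G$ be a finite set containing $\gamma(A)$. In time polynomial in $|\Omega|$ and the input size, one can find $U\subseteq J$ with $|U|<|\Omega|$ and a nonempty $T\subseteq\Omega$ such that:*

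*(i) each element of $T$ is the gap of a known allocation that agrees with $A$ outside $U$;*

*(ii) if $x\in T$, $\sigma$ is a step in $A$ of a student in $J\setminus U$, and $x+\sigma\in\Omega$, then $x+\sigma\in T$.*

*Proof.* Start with $U=\emptyset$ and $T=\{\gamma(A)\}$. While (ii) fails, add the student concerned to $U$ and add $x+\sigma$ to $T$. She is still at her original school in the allocation for $x$, so (i) is preserved. Throughout, $|U|=|T|-1$. ∎

*Proof of Lemma 6.* We proceed in four phases.

**Phase 1 (Improving the poorer group).** Let $A_0=A$, and repeat the following $8V$ times. If the gap is zero, or every student of the poorer group attends a best accessible school, then stop; the allocation is envy-free by (1). Otherwise, pick a student of the poorer group who is not at a best accessible school, and move her to one. The absolute gap stays below $V$, and nobody moves twice.

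Suppose that the process does not stop, and denote its allocations by $A_0,\dots,A_{8V}$. Then $8V\le n$, so time polynomial in $V$ is polynomial in the input size.

Call a student *$\ell$-rigid* if the values of her accessible schools are all congruent modulo $\ell$. Equivalently, her steps in any given allocation are multiples of $\ell$. Let $b(\ell)$ count the students who are not $\ell$-rigid. We choose two moduli:

- $q$ is the largest positive integer with $b(q)\le4V(1-1/q)$;
- $d$ is the largest divisor of $q$ with $b(d)\le2q(1-1/d)$.

We have $b(1)=0$, and $b(\ell)\ge8V$ for $\ell>V$ because of the students just moved. Hence both moduli exist, and $q\le V$.

With $R_1,R_2$ defined for this $d$, let $\tau$ be the integer between $0$ and $R_1-R_2$ that satisfies $|\tau|<d$ and $\tau\equiv R_1-R_2\pmod d$. By Lemma 7, it suffices to reach a $d$-maximal allocation of gap $\tau$.

Let $K$ be the set of $q$-rigid students among the $8V$ moved ones, so $|K|\ge4V+4V/q$. To *switch* a student of $K$ means to move her from one of her schools in $A_0$ and $A_{8V}$ to the other. This changes the gap by a nonzero multiple of $q$.

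Let $\pi_t$ count the students of $K$ whose switch increases the gap in $A_t$. Then $\pi_0+\pi_{8V}=|K|$ and $|\pi_t-\pi_{t-1}|\le1$, so $\pi_t=\lfloor|K|/2\rfloor$ for some $t$. Return to this allocation $A_t$. Partition $K$ into $K^+$ and $K^-$ according to whether the switch increases or decreases the gap. Then

$$|K^+|,\ |K^-|\ \ge\ 2V+\lfloor2V/q\rfloor . \tag{4}$$

**Phase 2 (Correcting the gap modulo $q$).** Move each student who is not $d$-rigid to an accessible school of largest residue modulo $d$. The allocation is now $d$-maximal. It remains so, because only $d$-rigid students move from now on.

Apply Lemma 8 with $G=\mathbb Z/q\mathbb Z$. Let $\Omega$ consist of the $q/d$ classes congruent to $\tau$ modulo $d$, and let $J$ consist of the students who are $d$-rigid but not $q$-rigid. Let $d'$ be the greatest common divisor of $q$ and all steps of students in $J\setminus U$. Then $d\mid d'\mid q$, and every $d$-rigid student outside $U$ is $d'$-rigid. Therefore

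$$b(d')\le b(d)+|U|\le2q-\frac qd-1<2q\Bigl(1-\frac1{2d}\Bigr). \tag{5}$$

If $d'\ge2d$, this contradicts the choice of $d$. So $d'=d$, and these steps generate the finite group $d\mathbb Z/q\mathbb Z$. By (ii), $T=\Omega$. By (i), we can move students of $U$ so that the gap becomes congruent to $\tau$ modulo $q$.

By (5), this phase moves at most $2q-2$ students. None of them is $q$-rigid, so $K$ is untouched. The absolute gap is now less than $V+(2q-2)V$.

**Phase 3 (Making the gap small again).** While the gap is at least $V$, switch a new student of $K^-$. While it is at most $-V$, switch a new student of $K^+$. Each switch preserves the gap modulo $q$ and reduces its absolute value by at least $q$. So the number of switches needed is at most

$$\lceil(2q-2)V/q\rceil=2V-\lfloor2V/q\rfloor .$$

By (4), enough students are available, and each of $K^+$ and $K^-$ retains at least $2\lfloor2V/q\rfloor\ge2V/q$ unswitched students.

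**Phase 4 (Reaching the gap $\tau$).** Apply Lemma 8 with $G=\mathbb Z$, with $J$ the set of all $q$-rigid students, and with

$$\Omega=\{x\in\mathbb Z: -V\le x<V,\ x\equiv\tau \pmod q\}.$$

This set contains both $\tau$ and the current gap. We have $|U|\le\lceil2V/q\rceil-1<2V/q$, so $J\setminus U$ contains unswitched students of both $K^+$ and $K^-$. Hence the set $H$ of nonzero steps of students in $J\setminus U$ contains both signs.

The greatest common divisor $q'$ of $H$ is a multiple of $q$, and

$$b(q')\le b(q)+|U|<4V\Bigl(1-\frac1{2q}\Bigr).$$

The choice of $q$ forces $q'=q$.

If $\sigma,\sigma'\in H$ have opposite signs, then $|\sigma'|\sigma+|\sigma|\sigma'=0$. So the negative of each element of $H$ is a sum of elements of $H$, with repetition allowed. Consequently, every multiple of $q$ is such a sum.

Fix $x\in T$ and write $\tau-x$ in this way. Starting at $x$, add the terms one by one. While both signs remain, add a positive term if the current number is negative, and a negative term otherwise. This keeps the number in $[-V,V)$. Once only one sign remains, the number moves monotonically to $\tau$. All intermediate numbers thus lie in $\Omega$, and repeated use of (ii) gives $\tau\in T$.

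By (i), moving students of $U$ yields a $d$-maximal allocation of gap $\tau$, which is envy-free by Lemma 7.

Finally, Phases 1 and 3 involve only the $8V$ students moved in Phase 1. The total number of reassigned students is therefore less than

$$8V+(2q-2)+2V/q\le10V,$$

since $q+V/q\le V+1$ for $1\le q\le V$. ∎

*Remark.* The bound of $10V$ extra seats also holds with spare capacity, that is, when $\sum_kc_k\ge n$ and some allocation respects the capacities. Here "amount-preserving" is replaced by "capacity-respecting" in Definition 1. In Lemma 5, fill the vacant seats of $A^1$ and $A^2$ with dummy students who belong to neither group and can attend every school. Lemma 6 does not use the capacities.

## 4 Conclusion and Future Work

The one-seat guarantee for two groups depends on requiring the whole envious group to fit into the other group's seats. If $r\ge1$ students may be left out, the optimal deviation is exactly $2r$. Common values in $\{0,\dots,V\}$ limit it to $\Theta(\min\{r,V\})$, whereas group-dependent binary values already allow linear growth.

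Two constants remain undetermined:

- We have shown that $\max\{1,V-1\}\le D(\infty,V)\le10V$. We do not know whether the lower bound is exact.
- When only strict witnesses count, the optimal deviation for $r\ge1$ lies between $\lfloor r/9\rfloor$ and $2r$. Its exact value is open.
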